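\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cW}{\mathcal W}
\newcommand{\uN}{\underline N}

\title{Exact inference with win statistics in cluster-randomized trials when recruitment and follow-up depend on treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation tests are recommended for win statistics in cluster-randomized trials (CRTs) with few clusters. Their exactness rests on treatment having no effect on cluster sizes or censoring, which is doubtful in an unblinded trial. We construct finite-sample valid tests of no effect on \emph{outcomes}, allowing cluster sizes and censoring times to depend arbitrarily on the arm and on the unobserved risk of the cluster. A simple scan of the censored records of a cluster produces independent uncensored event histories. This gives an exact randomization test under any allocation scheme, and exact confidence bounds for the win ratio under a proportional hazards model. We then average over all such scans without losing validity. As the number $M$ of clusters grows, the resulting $p$-value agrees with a Wald $p$-value computed from all participants, however large the clusters and however small the intracluster correlation. Clusters of size of order $\log M$ are sufficient for this, and we prove that this order is necessary. If observation depends on the arm but not on cluster risk, no minimum size is needed, and an exact $p$-value agrees with the usual clustered $U$-statistic test. No comparable result is possible for the hypothesis of zero net benefit: every valid test of it has trivial local power when clusters are sufficiently large and weakly correlated.
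\end{abstract}

\noindent\textbf{Keywords:} cluster-randomized trial; differential censoring; informative cluster size; permutation test; win ratio; type I error rate

\section{Introduction}\label{sec:intro}

Win statistics compare treated and control participants in pairs, working through the components of a composite endpoint in order of clinical importance (Finkelstein and Schoenfeld, 1999; Pocock et al., 2012). In a cluster-randomized trial (CRT), the number and duration of these comparisons are often determined after the allocation is known. An intervention practice may enroll more patients than it would have under usual care, and may follow them for longer. The size of these changes can depend on how sick its patients are.

Fang et al.\ (2026) compared six tests for win statistics in CRTs, among them the clustered $U$-statistic Wald test of Zhang and Jeong (2021), and recommended permutation inference for small trials. The permutation test is the only one of the six with a finite-sample guarantee. As their appendix makes clear, that guarantee concerns a null hypothesis under which cluster sizes and censoring, as well as outcomes, are unaffected by assignment. A rejection may therefore reflect an effect on follow-up alone. This raises the question of whether the hypothesis of no effect on outcomes can be tested exactly, and at what cost in power.

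Parts of this question have a long history. For one unclustered survival time, Jennrich (1984) obtained exact tests under unequal censoring. The studentized and imputation-based permutation tests of Neuhaus (1993), Heinze et al.\ (2003) and Wang et al.\ (2010) are approximate when censoring differs between arms. For clustered data, Huang and Wolfe (2002) linked censoring to cluster risk through a frailty model. Lee et al.\ (2026) studied win estimands under informative cluster size, and Fang and Li (2026) developed doubly robust win statistics with large-sample inference. Within-cluster resampling removes differences in cluster size by discarding data at random and then averaging (Hoffman et al., 2001), and Follmann and Fay (2010) combined it with permutation tests. The difficulty lies in calibrating the average. An average of valid $p$-values is in general valid only after doubling (Vovk and Wang, 2020), and the sharper calibration of Guo and Shah (2025) is asymptotic.

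Another approach is to test the weaker hypothesis of zero net benefit, using only that win scores are bounded. Finite-sample validity is compatible with asymptotic efficiency for bounded means (Romano and Wolf, 2000). The test of Gaffke (2005), proved valid by Vlassis and Thomas (2026), has both properties (Ming et al., 2026). However, these efficiency results hold the variance fixed. In a CRT with large clusters and a small intracluster correlation coefficient (ICC), cluster summaries have very small variance relative to their range. We show that every test of zero net benefit loses its power in this regime.

In this paper we give three tests of no effect on outcomes, summarized in Table~\ref{tab:summary}. We call a test \emph{exact} if its type I error rate is at most the nominal level at every sample size. The main result, Theorem~\ref{thm:main}, shows that exactness costs no local power as the number of clusters grows, with no upper limit on cluster size and no lower limit on the ICC. To our knowledge, no earlier test for censored composite outcomes in CRTs has both properties when observation depends on treatment.

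\begin{table}[ht]
\centering\small
\caption{Exact tests of no treatment effect on outcomes in a trial with $M$ clusters.}\label{tab:summary}
\begin{tabular}{p{3.4cm}p{4.2cm}p{6.9cm}}
\toprule
Procedure & Sizes and censoring may depend on & Limiting behavior\\
\midrule
Relay randomization test (Section~\ref{sec:rand}) & Arm and cluster risk & For fixed $M$ and growing clusters, agrees with the test that knows every cluster's outcome distribution\\
\addlinespace
Averaged relay test (Section~\ref{sec:avg}) & Arm and cluster risk & Agrees with the Wald test based on within-cluster Kaplan--Meier weights, for sizes at least of order $\log M$\\
\addlinespace
Averaged matched test (Section~\ref{sec:avg}) & Arm & Agrees with the Zhang--Jeong Wald test, for small or large clusters\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:form} states the model, and Section~\ref{sec:tests} develops the tests. Section~\ref{sec:limits} gives two impossibility results, one of which is evaluated for the STRIDE trial in Section~\ref{sec:stride}. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

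\section{Formulation of the outcome null hypothesis}\label{sec:form}

There are $M$ clusters with assignments $A_i\in\{0,1\}$. Let $M_a$ be the number in arm $a$, and let $q=M_1/M$. Participant $j\le N_i$ of cluster $i$ has an event history $Y_{ij}$ on a fixed interval $[0,\tau]$. It consists of a death time $D_{ij}\in(0,\tau]\cup\{\infty\}$ and any nonfatal events or measurements before death. Here $D_{ij}=\infty$ denotes survival beyond $\tau$.

The censoring time is $C_{ij}\in[0,\tau]$, and the history is observed through $X_{ij}=\min(D_{ij},C_{ij})$. The censoring time of a participant who dies need not be known. A record is \emph{complete} if $D_{ij}\le C_{ij}$ or $C_{ij}=\tau$, in which case all of $Y_{ij}$ is observed. We call $(N_i,C_{i1},\dots,C_{iN_i})$ the \emph{observation pattern} of cluster $i$, and write $\mathcal C_i$ for the observed data of that cluster.

Each cluster has an unobserved outcome distribution $P_i$. Throughout, we assume the following.
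\begin{enumerate}
\item[(C0)] Given the assignments, the distributions $P_1,\dots,P_M$ and all observation patterns, the histories $Y_{ij}$ are independent, and $Y_{ij}$ has distribution $P_i$.
\end{enumerate}
Variation in $P_i$ produces the intracluster correlation, and shared frailty models are special cases. Condition (C0) says that observation is unrelated to individual prognosis \emph{within} a cluster. It places no restriction on how the observation pattern depends on $A_i$ and $P_i$.

For $t\le\tau$, let $\cW_t(y,y')\in[-1,1]$ be a measurable score comparing two histories through time $t$, with $\cW_t(y,y')=-\cW_t(y',y)$. The usual win score of two participants is $\cW_{\min(C,C')}(Y,Y')$. We assume that it can be computed from their observed records, as it can when death has the highest priority. Its mean over treated--control pairs is the net benefit $W_D$. Define also
\[
H(P,P')=\iint\cW_\tau(y,y')\,P(dy)P'(dy'),\qquad
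\Delta=\E\{H(P_i,P_k)\mid A_i=1,A_k=0\}.
\]
Thus $\Delta$ is the cluster-pair net benefit in the absence of censoring. The log win ratio and log win odds have the same sign as the corresponding net benefit, so the same tests serve for them.

In Section~\ref{sec:rand} we condition on potential distributions $P_i(0)$ and $P_i(1)$, with $P_i=P_i(A_i)$. The outcome null hypothesis is then $P_i(1)=P_i(0)$ for all $i$. From Section~\ref{sec:avg} onward we use the superpopulation version.
\begin{enumerate}
\item[(C1)] Given the assignments, the clusters, including their distributions $P_i$ and observation patterns, are independent, and are identically distributed within each arm.
\end{enumerate}
The outcome null hypothesis is then
\[
H_0:\quad P_i\text{ has the same law in the two arms}.
\]
We call observation \emph{non-informative} if, within each arm, the observation pattern is independent of $P_i$. Its law may still differ between arms.

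Existing tests need not control the error rate under $H_0$. Suppose that all clusters have the same size and that the only event is death at time $\tau/2$. In both arms, let a cluster have survival probability $1/4$ or $3/4$ with equal chance. Follow-up is complete, except that each participant of a high-risk treated cluster is lost at time $\tau/4$ with probability $1/2$. Then $H_0$ holds, but
\[
W_D=\tfrac12\left(\tfrac34-\tfrac12\right)+\tfrac14\left(\tfrac14-\tfrac12\right)=\tfrac1{16}.
\]
All six tests in Fang et al.\ (2026) reject with probability tending to one. Neither equal cluster weights nor arm-specific censoring weights remove the bias.

\section{Developing exact win tests}\label{sec:tests}

We describe one-sided tests for benefit. A two-sided $p$-value is obtained by repeating the test with the arms exchanged and doubling the smaller value.

\subsection{Relay sampling}\label{sec:relay}

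Complete records overrepresent early deaths, so they are not a sample from $P_i$. The following scan corrects this. Read the participants of a cluster in an order unrelated to their outcomes, and keep a level $t$, initially $0$. For each record:
\begin{enumerate}
\item if $X\le t$, skip it;
\item if $X>t$ and the record is incomplete, raise the level to $t=X$;
\item if $X>t$ and the record is complete, output its history and reset $t=0$.
\end{enumerate}
For example, suppose the first three participants are lost at month 10, die at month 6, and die at month 15. The first raises the level to 10, the second is skipped, and the third is output. We call this \emph{relay sampling}, because a censored participant passes their place to someone known to have lived beyond their censoring time.

Fix a target $m\ge1$ before the trial. Stop the scan after $m$ outputs or when the records run out, and let $m_i\le m$ be the number of outputs.

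Let $\widehat P_i$ be the within-cluster Kaplan--Meier estimator in the redistribution form of Efron (1967). Each record starts with mass $1/N_i$. In increasing order of $X$, each incomplete record divides its mass equally among the records with larger $X$.

\begin{lemma}\label{lem:relay}
\begin{enumerate}
\item[(a)] On an enlarged probability space there are histories $Y^*_{ij}$, $i\le M$, $j\le m$, such that $Y^*_{i1},\dots,Y^*_{im_i}$ are the outputs of cluster $i$. Given the assignments, the $P_i$ and the observation patterns, all the $Y^*_{ij}$ are independent, and $Y^*_{ij}$ has distribution $P_i$.
\item[(b)] Suppose that at least $m$ participants of cluster $i$ have $X=\tau$. Then $m_i=m$ for every reading order. The empirical distribution of the outputs, averaged over all reading orders, equals $\widehat P_i$.
\end{enumerate}
\end{lemma}

Part (a) requires no Markov property for the histories and no positivity condition on censoring. The outputs are an initial part of a sample whose law does not depend on the observation pattern. The length $m_i$ of that part may be informative, so the tests below treat the remainder in the least favorable way.

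\subsection{Randomization test and confidence bounds}\label{sec:rand}

For two clusters $i\ne k$, put
\begin{equation}\label{eq:Hhat}
\widehat H_{ik}=\frac1{m^2}\sum_{j\le m_i}\sum_{l\le m_k}\cW_\tau(Y^*_{ij},Y^*_{kl}),
\qquad e_{ik}=1-\frac{m_im_k}{m^2}.
\end{equation}
For an assignment vector $\bm a$, let $d_{ik}(\bm a)=(a_i-a_k)-(A_i-A_k)$. The relay randomization $p$-value is
\begin{equation}\label{eq:prand}
p_{\rm R}=\PP_{\bm a}\Big[\sum_{i<k}\big\{d_{ik}(\bm a)\widehat H_{ik}+|d_{ik}(\bm a)|\,e_{ik}\big\}\ge0\Big],
\end{equation}
where $\bm a$ is drawn from the allocation scheme of the trial, which may be stratified or constrained. If there is no censoring, every cluster has size $m$ and $M_1$ is fixed, this is the ordinary permutation test for net benefit.

\begin{theorem}\label{thm:rand}
\begin{enumerate}
\item[(a)] If $P_i(1)=P_i(0)$ for all $i$, then $\PP(p_{\rm R}\le\alpha)\le\alpha$ for all $\alpha$, $M$ and $m$.
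\item[(b)] Fix $M$, the assignment $\bm A$ and the $P_i$, and let $T^\circ(\bm a)=\sum_{i,k}a_i(1-a_k)H(P_i,P_k)$. Suppose that $T^\circ(\bm a)\ne T^\circ(\bm A)$ for every possible assignment $\bm a\ne\bm A$. If $m\to\infty$ and $\PP(m_i=m\text{ for all }i)\to1$, then, with probability tending to one,
\[
p_{\rm R}=\PP_{\bm a}\{T^\circ(\bm a)\ge T^\circ(\bm A)\}.
\]
\end{enumerate}
\end{theorem}

The test can also be inverted. Suppose that complete histories are ranked by a real score $r$, so that $\cW_\tau(y,y')=\operatorname{sign}\{r(y)-r(y')\}$. Consider the proportional hazards model
\begin{equation}\label{eq:lehmann}
P_i(1)\{r(Y)>x\}=\big[P_i(0)\{r(Y)>x\}\big]^{1/W_R}\quad\text{for all }i\text{ and }x.
\end{equation}
If $r(Y)$ has no atom except at its largest value, integration shows that $W_R$ is the win ratio within every cluster. For the usual hierarchy of death and first nonfatal event, \eqref{eq:lehmann} follows from the bivariate Lehmann model of Oakes (2016). It leaves the control distribution of each cluster unspecified.

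For positive integers $u,v\le m$, let $m'=\lfloor m/\max(u,v)\rfloor$. In each cluster, form $m'$ consecutive groups of outputs, of size $u$ in treated clusters and $v$ in control clusters. Keep the worst history of each group, and regard an unfilled group as missing. Let $p_{\rm R}(u,v)$ be \eqref{eq:prand} computed from these samples, with $m'$ in place of $m$.

\begin{corollary}\label{cor:ci}
Under \eqref{eq:lehmann}, $p_{\rm R}(u,v)$ is an exact $p$-value for $W_R\le u/v$. Test a prespecified finite increasing list of fractions $u/v$ at level $\alpha$, and stop at the first that is not rejected. The last rejected fraction, or zero if there is none, is a lower confidence bound for $W_R$ with coverage at least $1-\alpha$.
\end{corollary}

\subsection{Averaged tests}\label{sec:avg}

The randomization test keeps only $m$ histories per cluster. This loses a constant factor in efficiency when sampling variation within clusters is comparable to variation between them. Averaging over reading orders recovers the information, but destroys the exchangeability of the clusters.

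We therefore use a property that survives averaging: a bounded odd function of a symmetric random variable has mean zero. We truncate a randomized statistic on its own scale and only then average it. The result is an observed quantity whose null mean is known to be at most zero, and whose range is a moderate multiple of its standard deviation.

\paragraph{Step 1: a random comparison of two clusters.} For a treated cluster $i$ and a control cluster $k$, put the participants of each in a uniformly random order. There are two versions of the comparison, each with its own cluster weights $\omega_i$.
\begin{itemize}
\item \emph{Relay version.} Let $\omega_i=1$ and $Z_{ik}=\widehat H_{ik}-e_{ik}$, as in \eqref{eq:Hhat}. Missing comparisons thus count as losses.
\item \emph{Matched version} (for $N_i\ge1$). Let $\omega_i=N_i$. Match the $j$th participants of the two clusters for $j\le\min(N_i,N_k)$, and let $Z_{ik}$ be the mean of their usual win scores.
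\end{itemize}

\paragraph{Step 2: blocks.} Choose $B\ge1$ with $B+1\le\min(M_0,M_1)$. Without reference to the data, form disjoint blocks $b=0,\dots,B$, each with $L_a=\lfloor M_a/(B+1)\rfloor$ clusters from arm $a$. Let $\bar\omega_{ba}$ be the mean weight of those clusters, and let $L=\min(L_0,L_1)$. In block $b$, select $L$ disjoint treated--control pairs uniformly at random and put
\[
Z_b=\frac{1}{L\,\bar\omega_{b1}\bar\omega_{b0}}\sum_{\text{selected }(i,k)}\omega_i\omega_kZ_{ik}.
\]

\paragraph{Step 3: truncation and averaging.} Let $\E_*$ denote the average over the random orders and pairs, with the data held fixed. With $\psi(x)=\max\{-1,\min(x,1)\}$, define
\[
R=B^{1/4}(\E_*Z_0^2)^{1/2},\qquad Q_b=\E_*\psi(Z_b/R),\quad b=1,\dots,B.
\]

\paragraph{Step 4: calibration.} For independent unit exponential variables $E_0,\dots,E_B$, set
\begin{equation}\label{eq:pavg}
p_{\rm A}=\PP_E\Big(\sum_{b=1}^BQ_bE_b\le E_0\Big),
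\end{equation}
with $p_{\rm A}=1$ if $R=0$. This is Gaffke's statistic for the values $1+Q_b$. Once the blocks are fixed, it is a nonrandomized function of the data.

\medskip
To describe its power, put $h_{ik}=\E_*Z_{ik}$ for every treated cluster $i$ and control cluster $k$. Let $\bar\omega_a$ be the mean weight in arm $a$, and define
\[
\widehat W=\frac{\sum_{i,k}\omega_i\omega_kh_{ik}}{\sum_{i,k}\omega_i\omega_k},\qquad
\widehat g_{1i}=\frac{\omega_i}{\bar\omega_1}\Big(\frac{\sum_k\omega_kh_{ik}}{\sum_k\omega_k}-\widehat W\Big),\qquad
\widehat g_{0k}=\frac{\omega_k}{\bar\omega_0}\Big(\frac{\sum_i\omega_ih_{ik}}{\sum_i\omega_i}-\widehat W\Big).
\]
The corresponding Wald statistic is
\[
T_{\rm W}=\widehat W\Big/\Big\{\frac{\sum_i\widehat g_{1i}^{\,2}}{M_1(M_1-1)}+\frac{\sum_k\widehat g_{0k}^{\,2}}{M_0(M_0-1)}\Big\}^{1/2}.
\]
It uses all pairs of clusters and involves no blocks or truncation. In the matched version, $\widehat W$ is the usual estimator of $W_D$ and $T_{\rm W}$ is the Zhang--Jeong statistic. In the relay version, $h_{ik}=H(\widehat P_i,\widehat P_k)$ whenever Lemma~\ref{lem:relay}(b) applies to both clusters.

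Rescale the weights to have expectation one in each arm, which changes none of these statistics. Let $g_{1i}$ and $g_{0k}$ be the conditional expectations of $\omega_i\omega_k(h_{ik}-\E h_{ik})$ given $\mathcal C_i$ and given $\mathcal C_k$, respectively. The first-order variance of $\widehat W$ is $\sigma^2/M$, where
\[
\sigma^2=\frac{\Var(g_{1i})}{q}+\frac{\Var(g_{0k})}{1-q}.
\]

The remaining conditions are needed only for power. All distributions, as well as $\uN$, $m$, $B$ and $\sigma$, may vary with $M$. The constants $K$ and $\gamma>0$ are fixed.
\begin{enumerate}
\item[(C2)] $1/K\le q\le1-1/K$, $B\to\infty$ and $M/B\to\infty$.
\item[(C3)] Every cluster has size at least $\uN$. Cluster $i$ has a censoring distribution $G_i$, and given $(P_i,G_i,N_i)$ its censoring times are independent draws from $G_i$. Let $H_{ik}=H(P_i,P_k)$ in the relay version. In the matched version, let $H_{ik}$ be the mean of one usual win score given $(P_i,G_i,P_k,G_k)$. Then
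\[
(\E H_{ik}^4)^{1/4}+\uN^{-1/2}\le K\sigma,\qquad|\E H_{ik}|\le K\sigma/\sqrt M .
\]
\item[(C4)] (Relay version.) $\PP(X_{ij}=\tau\mid P_i,G_i,N_i)\ge\gamma$, $\ \uN/K\le m\le\gamma\uN/2$, and $\gamma\uN\ge9\log M$.
\item[(C5)] (Matched version.) Within each arm, $N_i$ is independent of $(P_i,G_i)$ and $1/K\le N_i/\E N_i\le K$.
\end{enumerate}
The first inequality in (C3) is a kurtosis and nondegeneracy condition, and the second specifies local alternatives. Neither keeps $\sigma$ away from zero. For example, take an uncensored binary endpoint, clusters of size $N$, and cluster risks in $[1/4,3/4]$ with variance $\rho$ and bounded kurtosis. Then $\sigma^2\asymp\rho+1/N$, and (C3) holds under local alternatives for any sequences $N$ and $\rho$.

\begin{theorem}\label{thm:main}
Assume (C0) and (C1).
\begin{enumerate}
\item[(a)] Under $H_0$, the relay version satisfies $\PP(p_{\rm A}\le\alpha)\le\alpha$ for all $\alpha$, $M$, $B$ and $m$. The same holds for the matched version if observation is non-informative.
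\item[(b)] Assume also (C2) and (C3), together with (C4) for the relay version or (C5) for the matched version. Then, as $M\to\infty$,
\[
p_{\rm A}-\{1-\Phi(T_{\rm W})\}\xrightarrow{\ p\ }0 .
\]
If $\sqrt M\,\E H_{ik}/\sigma\to\delta$, the power of both tests tends to $\Phi(\delta-z_{1-\alpha})$. In the relay version, $h_{ik}=H(\widehat P_i,\widehat P_k)$ for all pairs with probability tending to one.
\end{enumerate}
\end{theorem}

Since (b) holds along every sequence satisfying the conditions, the convergence is uniform in cluster size and ICC. The Kaplan--Meier Wald statistic does not involve $m$, so a cautious choice of $m$ within the range in (C4) has no first-order cost.

\section{Limits of exact inference}\label{sec:limits}

The next theorem shows that Theorem~\ref{thm:main} cannot be extended to the hypothesis of zero net benefit, or to much smaller clusters. Both parts apply to all tests, including randomized ones. Part (a) uses the contamination argument of Bahadur and Savage (1956), and part (b) uses moment matching.

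\begin{theorem}\label{thm:limits}
Consider the model given by (C0) and (C1).
\begin{enumerate}
\item[(a)] Let a test have level $\alpha$ at every law with $\Delta=0$. Consider a law with $\Delta>0$ at which some fixed history loses to almost every control history. The power of the test at this law is at most $\alpha(1+\Delta)^{M_1}$.
\item[(b)] Let death have the highest priority. For every $N\ge1$ and $0<\varepsilon\le8^{-N}$, there is a law with
\[
N_i=N,\qquad \PP(X_{ij}=\tau\mid P_i,G_i)\ge1/4,\qquad\Delta=\varepsilon/4,
\]
under which the observed data have the same distribution as under a law satisfying $H_0$. Every level-$\alpha$ test of $H_0$ has power at most $\alpha$ at this law, for every $M$.
\end{enumerate}
\end{theorem}

A sufficiently early death serves as the losing history in (a) if no control death occurs that early. At a local alternative $\Delta=\delta\sigma/\sqrt M$, the bound tends to $\alpha$ whenever $M\sigma^2\to0$. In the binary example, this happens when $N/M\to\infty$ and $M\rho\to0$. Every exact test of zero net benefit then has trivial power, while the averaged tests retain power $\Phi(\delta-z_{1-\alpha})$.

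If $N\le(\log M)/5$, part (b) allows any positive net benefit up to $M^{-0.42}/4$. This includes all the local alternatives of Theorem~\ref{thm:main} with $\delta>0$, for large $M$. The order $\log M$ in (C4) is therefore optimal. The matched version shows that this size requirement arises from the dependence of observation on cluster risk.

\section{An illustrative calculation}\label{sec:stride}

For the STRIDE trial, with 43 practices per arm, Fang et al.\ (2026) report a net benefit of $0.040$ and a standard error of about $0.013$. If these were the true values, the normal approximation would give a one-sided Wald test at level $0.025$ a power of about $0.87$.

The proof of Theorem~\ref{thm:limits}(a) applies equally to $W_D$, provided that a sufficiently early death loses every observed comparison. An exact test of $W_D=0$ would then have power at most
\[
0.025\times1.04^{43}\approx0.135 .
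\]
The obstruction is thus substantial even in a trial with 86 clusters. It comes from the possibility of rare clusters in which the treatment is catastrophic. Under $H_0$ such clusters cannot be confined to one arm, so the bound does not apply to the tests of Section~\ref{sec:tests}. This calculation uses only published summaries, and we have not reanalyzed the trial.

\section{Discussion}\label{sec:disc}

Exact inference with win statistics does not require recruitment and follow-up to be unaffected by treatment. With few clusters, the relay randomization test keeps the design-based guarantee of the permutation test under the outcome null hypothesis. With many clusters, the averaged tests are exact and have the local power of Wald tests. The comparison rule enters the tests only through boundedness and antisymmetry, so nontransitive rules, clinical thresholds and recurrent events are covered.

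Several limitations remain. First, (C0) excludes recruitment or dropout that depends on individual prognosis within a cluster. Second, like simple inverse probability weighting, relay sampling discards the nonfatal events of censored participants. The matched version uses them, at the price of assuming non-informative observation. Third, we have not shown that exactness is free of cost when $M$ is fixed and the ICC is of order $1/N$. The choices of $B$ and $R$ were made for the asymptotic argument, and we report no simulations. Any $R$ that is prespecified or computed from block $0$ preserves exactness, which leaves room for tuning. Finally, the constants in our necessary and sufficient cluster sizes do not match.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

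Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{J. R. Stat. Soc. B} 85, 1471--1491.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

Fang, X. and Li, F. (2026). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Fang, X., Tong, G., Huang, Y., Wilson, F.~P., Heagerty, P.~J. and Li, F. (2026). Statistical inference with win statistics in cluster-randomized trials with hierarchical composite outcomes. arXiv:2604.18341.

Finkelstein, D.~M. and Schoenfeld, D.~A. (1999). Combining mortality and longitudinal measures in clinical trials. \emph{Stat. Med.} 18, 1341--1354.

Follmann, D. and Fay, M. (2010). Exact inference for complex clustered data using within-cluster resampling. \emph{J. Biopharm. Statist.} 20, 850--869.

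Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.

Guo, F.~R. and Shah, R.~D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. \emph{J. R. Stat. Soc. B} 87, 256--286.

Heinze, G., Gnant, M. and Schemper, M. (2003). Exact log-rank tests for unequal follow-up. \emph{Biometrics} 59, 1151--1157.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Hoffman, E.~B., Sen, P.~K. and Weinberg, C.~R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.

Huang, X. and Wolfe, R.~A. (2002). A frailty model for informative censoring. \emph{Biometrics} 58, 510--520.

Jennrich, R.~I. (1984). Some exact tests for comparing survival curves in the presence of unequal right censoring. \emph{Biometrika} 71, 57--64.

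Lee, K.~M., Fang, X., Li, F. and Harhay, M.~O. (2026). Who's winning? Clarifying estimands based on win statistics in cluster randomized trials. arXiv:2602.11403.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. \emph{Ann. Statist.} 21, 1760--1779.

Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika} 103, 742--745.

Pocock, S.~J., Ariti, C.~A., Collier, T.~J. and Wang, D. (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{Eur. Heart J.} 33, 176--182.

Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

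Vlassis, N. and Thomas, P.~S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

Wang, R., Lagakos, S.~W. and Gray, R.~J. (2010). Testing and interval estimation for two-sample survival comparisons with small sample sizes and unequal censoring. \emph{Biostatistics} 11, 676--692.

Zhang, D. and Jeong, J.-H. (2021). Inference on win ratio for cluster-randomized semi-competing risk data. \emph{Jpn. J. Stat. Data Sci.} 4, 1263--1292.

\endgroup

\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs for relay sampling}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
(a) Condition on the assignments, the $P_i$, the observation patterns and the reading orders. The clusters are then independent, so consider one and drop its index. Its histories $Y_1,\dots,Y_N$ are independent with distribution $P$, and its censoring times $c_1,\dots,c_N$ are constants. Append independent histories $Y_{N+1},Y_{N+2},\dots$ from $P$, with $c_j=\tau$. Let $Y_1^*,Y_2^*,\dots$ be the outputs of the scan of this infinite list. The observed outputs are an initial part of this sequence.

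For $t\in[0,\tau)$ with $P(D>t)>0$, write $P^t=P(\cdot\mid D>t)$. We claim that a scan started at position $j$ with level $t$ almost surely produces an output, and that its first output has distribution $P^t$.

For $j>N$, the scan outputs the first history with $D>t$, so the claim holds. Now let $j\le N$, and assume the claim at position $j+1$ for every such level. There are three cases.
\begin{itemize}
\item If $c_j\le t$, record $j$ is skipped, and the claim follows.
\item If $c_j=\tau$, record $j$ is output when $D_j>t$ and skipped otherwise. The first output has distribution $P(\cdot\cap\{D>t\})+P(D\le t)P^t=P^t$.
\item If $t<c_j<\tau$, record $j$ is skipped when $D_j\le t$, is output when $t<D_j\le c_j$, and raises the level to $c_j$ when $D_j>c_j$. Later histories are independent of $Y_j$, so the first output has distribution
\[
P(D\le t)P^t+P(\cdot\cap\{t<D\le c_j\})+P(D>c_j)P^{c_j}.
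\]
The last term is omitted if $P(D>c_j)=0$. The last two terms sum to $P(D>t)P^t$, so the total is $P^t$.
\end{itemize}
This proves the claim by backward induction.

The position of each output is a stopping time. Given the records up to that position, the later histories are independent with distribution $P$, and the level is $0$. By the claim, the next output has conditional distribution $P^0=P$. Hence the outputs are independent with distribution $P$.

(b) The level is always below $\tau$, and a record with $X=\tau$ is complete. Every such record that is read is therefore output, and so $m_i=m$.

Fix the data and take a uniformly random order. Until the first output, every record already read has $X$ at most the current level $t$. The next record that is not skipped is therefore uniform among all records with $X>t$. This is the redistribution rule defining $\widehat P_i$, so the first output has distribution $\widehat P_i$.

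Call the records read between one reset and the next output, inclusive, a run. The scan treats a run in the same way wherever it occurs. For $j\le m$, exchanging the first and $j$th runs is thus an involution on the set of orders, and it exchanges the first and $j$th outputs. Each of the $m$ outputs therefore has distribution $\widehat P_i$.
\end{proof}

We record two facts for later use. Let
\[
H^*_{ik}=m^{-2}\sum_{j,l\le m}\cW_\tau(Y^*_{ij},Y^*_{kl}),
\]
and write $\|\cdot\|_p$ for the $L^p$ norm. Then
\begin{equation}\label{eq:facts}
|H^*_{ik}-\widehat H_{ik}|\le e_{ik},\qquad\|H^*_{ik}-H(P_i,P_k)\|_4=O(m^{-1/2}).
\end{equation}
The first inequality holds because $|\cW_\tau|\le1$. For the second, expanding the fourth power shows that a mean of $\ell$ independent centered variables with $L^4$ norms at most $x$ has $L^4$ norm at most $3^{1/4}x/\sqrt\ell$. We use this bound repeatedly. Following Hoeffding (1963), write $H^*_{ik}$ as an average, over the $m$ cyclic matchings of the two samples, of means of $m$ conditionally independent scores. The triangle inequality then gives \eqref{eq:facts}.

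\section{Proofs for the randomization test}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
By antisymmetry,
\[
T^*(\bm a):=\sum_{i,k}a_i(1-a_k)H^*_{ik}=\sum_{i<k}(a_i-a_k)H^*_{ik}.
\]
By \eqref{eq:facts}, the sum in \eqref{eq:prand} is at least $T^*(\bm a)-T^*(\bm A)$. Hence
\[
p_{\rm R}\ge p^*:=\PP_{\bm a}\{T^*(\bm a)\ge T^*(\bm A)\},
\]
with equality if $m_i=m$ for all $i$.

Under the hypothesis in (a), Lemma~\ref{lem:relay}(a) shows that the array $(Y^*_{ij})$ is independent of $\bm A$. Given this array, $p^*$ is the upper tail probability of a fixed function of $\bm A$, evaluated at its observed value. Thus $\PP(p^*\le\alpha)\le\alpha$.

For (b), \eqref{eq:facts} gives $T^*(\bm a)\to T^\circ(\bm a)$ in probability for each of the finitely many assignments. With probability tending to one, every difference $T^*(\bm a)-T^*(\bm A)$ then has the sign of its limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
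We use the monotonicity argument for bounded null hypotheses (Caughey et al., 2023). Let $S_i(x)=P_i(0)\{r(Y)>x\}$, and form the groups from the full samples $(Y^*_{ij})$. Given $\bm A$, the smallest scores of the groups are independent. In cluster $i$ they have survival function $S_i^{u/W_R}$ if $A_i=1$ and $S_i^v$ if $A_i=0$.

If $W_R\le u/v$, the first of these is at most the second. By quantile coupling, we may represent the vector of smallest scores in cluster $i$ as $V_i(A_i)$, where $V_i(1)\le V_i(0)$ coordinatewise and all these vectors are jointly independent of $\bm A$.

Let $T(\bm a,V)$ be the statistic $T^*(\bm a)$ computed from scores $V$. It is nondecreasing in $V_i$ when $a_i=1$ and nonincreasing in $V_i$ when $a_i=0$. Therefore $T\{\bm a,V(\bm A)\}\ge T\{\bm a,V(\bm a)\}=:f(\bm a)$ for every $\bm a$. As in the preceding proof,
\[
p_{\rm R}(u,v)\ge\PP_{\bm a}\big[T\{\bm a,V(\bm A)\}\ge f(\bm A)\big]\ge\PP_{\bm a}\{f(\bm a)\ge f(\bm A)\}.
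\]
The function $f$ is independent of $\bm A$, so the last expression is a valid $p$-value. The confidence bound can exceed $W_R$ only if the smallest listed fraction that is at least $W_R$ is rejected. This has probability at most $\alpha$.
\end{proof}

\section{Proofs for the averaged tests}

We use the following theorem of Vlassis and Thomas (2026), in the form given by Ming et al.\ (2026, equation (2) and Theorem 2.1). Let $U_1,\dots,U_B$ be independent nonnegative random variables with $\E U_b\le1$. Let $E_0,\dots,E_B$ be independent unit exponentials, and set $p=\PP_E\{\sum_{b=1}^B(U_b-1)E_b\le E_0\}$. Then $\PP(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

\subsection{Finite-sample validity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first show that $Z_b$ is bounded above by a variable that is symmetric about zero.

In the relay version, $Z_{ik}\le H^*_{ik}$ by \eqref{eq:facts}. Under $H_0$, Lemma~\ref{lem:relay}(a) shows that the samples $(Y^*_{i1},\dots,Y^*_{im})$ are independent and identically distributed across all clusters. Exchanging two of these samples changes the sign of their $H^*_{ik}$. Given the selected pairs, which are disjoint, the $H^*_{ik}$ are thus independent and symmetric. Their mean is symmetric and is at least $Z_b$.

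In the matched version, condition on the selected pairs, the observation patterns and the orders. This fixes the weights. Because observation is non-informative, the $P_i$ remain independent and identically distributed across both arms. With $n=\min(N_i,N_k)$ and the participants numbered in reading order,
\[
Z_{ik}=\frac1n\sum_{j\le n}\cW_{\min(C_{ij},C_{kj})}(Y_{ij},Y_{kj}).
\]
The vectors $(Y_{ij})_{j\le n}$ and $(Y_{kj})_{j\le n}$ are conditionally independent and identically distributed. Exchanging them, with the censoring times held fixed, changes the sign of $Z_{ik}$. So $Z_b$ is conditionally a weighted sum of independent symmetric variables, and is symmetric.

Since $\psi$ is odd and nondecreasing, $\E\psi(Z_b/x)\le0$ in both versions for every constant $x>0$. Condition on the data of block $0$, which determine $R$ and are independent of the other blocks. If $R>0$, the variables $1+Q_b$ are independent and nonnegative, with means at most one. The theorem of Vlassis and Thomas then applies to \eqref{eq:pavg}. If $R=0$, then $p_{\rm A}=1$.
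\end{proof}

\subsection{Equivalence with the Wald test}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Implied constants depend only on $K$ and $\gamma$. The weights have expectation one and are bounded above and away from zero. Put $\mu=\E h_{ik}$ and $s^2=\sigma^2B/M$. By (C2), $L_a\sim M_a/B$, $L\to\infty$ and $s\asymp\sigma/\sqrt L$.

\emph{Step 1: moments of one comparison.} We show that
\begin{equation}\label{eq:mom}
\|Z_{ik}\|_4=O(\sigma),\qquad\E(h_{ik}\mid\omega_i,\omega_k)=\mu,\qquad\mu=\E H_{ik}+o(\sigma/\sqrt M).
\end{equation}
In the matched version, given the cluster-level variables, $Z_{ik}$ is a mean of at least $\uN$ independent bounded scores with mean $H_{ik}$. Hence $\|Z_{ik}-H_{ik}\|_4=O(\uN^{-1/2})$, and \eqref{eq:mom} follows from (C3) and (C5).

In the relay version, the number of participants in a cluster with $X=\tau$ is conditionally binomial, with mean at least $\gamma\uN\ge2m$. By the Chernoff bound, it is less than $m$ with probability at most $\beta=\exp(-\gamma\uN/8)$. Thus $Z_{ik}=H^*_{ik}$ except with probability at most $2\beta$, and both variables lie in $[-1,1]$. With \eqref{eq:facts} and $\E H^*_{ik}=\E H_{ik}$, this gives
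\[
\|Z_{ik}-H_{ik}\|_4=O(m^{-1/2}+\beta^{1/4})=O(\uN^{-1/2}),\qquad|\mu-\E H_{ik}|\le4\beta .
\]
By (C4), $\beta\le M^{-9/8}$. Also $\beta^{1/2}=O(\uN^{-1/2})=O(\sigma)$. Hence $\beta=O(\sigma M^{-9/16})$, which proves \eqref{eq:mom}. Since $M\beta\to0$, Lemma~\ref{lem:relay}(b) applies to every cluster with probability tending to one. The orders in different clusters are independent, so $h_{ik}=H(\widehat P_i,\widehat P_k)$ for all pairs on this event.

\emph{Step 2: linearization.} Write
\[
\omega_i\omega_k(h_{ik}-\mu)=g_{1i}+g_{0k}+\zeta_{ik}.
\]
By \eqref{eq:mom} and Jensen's inequality, all three terms on the right have mean zero and $L^4$ norm $O(\sigma)$. The term $\zeta_{ik}$ has conditional mean zero given either cluster, so these terms are uncorrelated for distinct pairs.

Take fixed sets $I$ of treated and $J$ of control clusters, and let $\ell=\min(|I|,|J|)$. Let $W_{IJ}$ be $\widehat W$ computed from these clusters, and let bars denote means over them. Then
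\begin{equation}\label{eq:lin}
W_{IJ}=\mu+\bar g_1+\bar g_0+r_{IJ},\qquad
r_{IJ}=(\bar g_1+\bar g_0)\Big(\frac1{\bar\omega_1\bar\omega_0}-1\Big)+\frac{\bar\zeta}{\bar\omega_1\bar\omega_0}.
\end{equation}
We have $\|\bar g_a\|_4=O(\sigma/\sqrt\ell)$, $\|\bar\omega_a-1\|_4=O(1/\sqrt\ell)$ and $\|\bar\zeta\|_2=O(\sigma/\ell)$. Therefore $\|r_{IJ}\|_2=O(\sigma/\ell)$. Conditioning on the weights and using \eqref{eq:mom} gives $\E W_{IJ}=\mu$, so $\E r_{IJ}=0$.

Applied to the whole trial, \eqref{eq:lin} and Lyapunov's theorem give
\begin{equation}\label{eq:clt}
\sqrt M(\widehat W-\mu)/\sigma\xrightarrow{\ d\ }N(0,1).
\end{equation}

\emph{Step 3: blocking loses no information.} All treated--control pairs of a block are equally likely to be selected. So $W_b:=\E_*Z_b$ is the estimator $W_{IJ}$ for block $b$. The remainders in \eqref{eq:lin} for different blocks are independent and centered. Their mean over $b=1,\dots,B$ has $L^2$ norm $O\{\sigma/(L\sqrt B)\}=o(\sigma/\sqrt M)$.

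The mean of $g_{ai}$ over the $BL_a$ clusters in these blocks differs from its mean over arm $a$ by a centered variable with variance
\[
\Var(g_{ai})\{(BL_a)^{-1}-M_a^{-1}\}=o(\sigma^2/M).
\]
Consequently,
\begin{equation}\label{eq:sum}
\frac1{s\sqrt B}\sum_{b=1}^BW_b=\frac{\sqrt M\,\widehat W}{\sigma}+o_p(1).
\end{equation}

Given the selected pairs, the $L$ summands $\omega_i\omega_kZ_{ik}$ of $Z_b$ are independent, with mean $\mu$ and $L^4$ norm $O(\sigma)$. By (C3) and \eqref{eq:mom}, $\mu=O(s/\sqrt B)$. It follows that
\begin{equation}\label{eq:four}
\|W_b\|_4\le\|Z_b\|_4=O(|\mu|+\sigma/\sqrt L)=O(s).
\end{equation}
Equation \eqref{eq:lin} also gives $\E W_b^2/s^2\to1$ and $W_0/s\to N(0,1)$ in distribution. By \eqref{eq:four} and Chebyshev's inequality,
\begin{equation}\label{eq:squares}
\frac1{Bs^2}\sum_{b=1}^BW_b^2\xrightarrow{\ p\ }1 .
\end{equation}

\emph{Step 4: truncation is negligible.} Let $\widehat s=(\E_*Z_0^2)^{1/2}$. Then $\widehat s/s=O_p(1)$ by \eqref{eq:four}. Since $\widehat s\ge|W_0|$ and $W_0/s$ has a continuous limit law, $\PP(R=0)\to0$ and $s/\widehat s=O_p(1)$.

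For every real $z$, $|z-R\psi(z/R)|\le z^4/R^3$. Put $x_b=RQ_b/(s\sqrt B)$ for $b\ge1$. Using $R=B^{1/4}\widehat s$ and \eqref{eq:four},
\[
\sum_{b=1}^B\Big|x_b-\frac{W_b}{s\sqrt B}\Big|\le\frac{\sum_{b=1}^B\E_*Z_b^4}{R^3s\sqrt B}=O_p(B^{-1/4}).
\]
This also bounds the Euclidean distance between the two vectors. With \eqref{eq:sum} and \eqref{eq:squares}, we obtain
\[
\sum_{b=1}^Bx_b=\frac{\sqrt M\,\widehat W}{\sigma}+o_p(1),\qquad
\sum_{b=1}^Bx_b^2\xrightarrow{\ p\ }1,\qquad
\max_{b\ge1}|x_b|\le x_0:=\frac{R}{s\sqrt B}=O_p(B^{-1/4}).
\]

\emph{Step 5: the $p$-value.} Definition \eqref{eq:pavg} can be written as
\[
p_{\rm A}=\PP_E\Big\{\sum_{b=1}^Bx_b(E_b-1)-x_0E_0\le-\sum_{b=1}^Bx_b\Big\}.
\]
Apply the Berry--Esseen inequality to $\sum_bx_b(E_b-1)$, with the data held fixed. Its error is at most a constant times $x_0/(\sum_{b\ge1}x_b^2)^{1/2}=o_p(1)$. The term $x_0E_0$ changes the normal probability by an amount of the same order. Hence
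\begin{equation}\label{eq:oracle}
p_{\rm A}=1-\Phi(\sqrt M\,\widehat W/\sigma)+o_p(1).
\end{equation}

\emph{Step 6: the Wald standard error.} With bars denoting means over a whole arm,
\[
\widehat g_{1i}=\frac{g_{1i}+\bar g_0+M_0^{-1}\sum_k\zeta_{ik}}{\bar\omega_1\bar\omega_0}-\frac{\omega_i}{\bar\omega_1}(\widehat W-\mu).
\]
The bounds in Step 2 give $M_1^{-1}\sum_i(\widehat g_{1i}-g_{1i})^2=O_p(\sigma^2/M)$. Chebyshev's inequality gives $M_1^{-1}\sum_ig_{1i}^2=\Var(g_{1i})+o_p(\sigma^2)$. The same holds in the control arm.

The squared denominator of $T_{\rm W}$ is therefore $(\sigma^2/M)\{1+o_p(1)\}$, and $T_{\rm W}=\sqrt M\,\widehat W/\sigma+o_p(1)$. Together with \eqref{eq:oracle}, this proves the equivalence. The limiting power follows from \eqref{eq:mom} and \eqref{eq:clt}.
\end{proof}

\section{Proofs of the impossibility results}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
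(a) Let $y_-$ be the losing history, and let $\eta=\Delta/(1+\Delta)$. Independently for each treated cluster, replace $P_i$ by the point mass at $y_-$ with probability $\eta$. The modified law satisfies (C0) and (C1), and its net benefit is $(1-\eta)\Delta-\eta=0$.

With probability $(1-\eta)^{M_1}=(1+\Delta)^{-M_1}$ no cluster is replaced, and given this event the data have their original distribution. The original power multiplied by this probability is therefore at most $\alpha$.

(b) Let $x_j=(N+j)/(2N)$ for $j=0,\dots,N$. By Lagrange interpolation, there are numbers $\ell_j$ such that $f(0)=\sum_j\ell_jf(x_j)$ for every polynomial $f$ of degree at most $N$. They satisfy $\sum_j\ell_j=1$ and
\[
|\ell_j|=\frac{\prod_{k\ne j}(N+k)}{j!\,(N-j)!}\le\binom{2N}{N}\binom Nj,
\qquad\text{so that}\qquad\Lambda:=\sum_j|\ell_j|\le8^N .
\]
Write $\delta_x$ for the point mass at $x$, and define
\[
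\lambda_1=\sum_j\frac{|\ell_j|}{\Lambda}\,\delta_{x_j},\qquad
\lambda_0=\frac1{1-\varepsilon}\sum_j\Big(\frac{|\ell_j|}{\Lambda}-\varepsilon\ell_j\Big)\delta_{x_j}.
\]
Since $\varepsilon\le1/\Lambda$, both are probability measures on $[1/2,1]$. The measures $\lambda_1$ and $\varepsilon\delta_0+(1-\varepsilon)\lambda_0$ have the same moments of orders $0,\dots,N$.

Let each history be either death at $\tau/2$ or event-free survival, with no nonfatal events. Describe a cluster by a pair $(\theta,x)$. Its participants survive with probability $\theta$. Independently, each has $C=\tau$ with probability $x$, and $C=\tau/4$ otherwise. Then $H(P_i,P_k)=\theta_i-\theta_k$.

Under both of the laws below, control clusters have $x=1$, and have $\theta=1/4$ with probability $\varepsilon$ and $\theta=1/2$ otherwise. The treated clusters are specified as follows.
\begin{itemize}
\item Under the alternative, $\theta=1/2$ and $x\sim\lambda_1$. Thus $\Delta=\varepsilon/4$, and $\theta x\ge1/4$ in every cluster of either arm.
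\item Under the null, $(\theta,x)=(1/4,0)$ with probability $\varepsilon$. Otherwise $\theta=1/2$ and $x\sim\lambda_0$. The law of $\theta$ is the same in both arms, so $H_0$ holds.
\end{itemize}
When $x=0$, every participant is censored alive at $\tau/4$, and the data do not depend on $\theta$. Under either law, the data of a treated cluster may therefore be generated with $\theta=1/2$. Given $x$, the probability of any value of these data is a polynomial in $x$ of degree at most $N$. Since the moments agree, the observed data have the same distribution under the two laws.
\end{proof}

\end{document}
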